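# The Price of Agreement in Interactive Function Computation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two terminals observe correlated memoryless sources and compute the same real-valued function to the same distortion. This paper asks how much additional sum rate they need, in the worst case over sources and functions, if they must also agree on the result. For squared error the answer is exactly $\log_2 3$ bits per sample. One additional simultaneous exchange attains this value with no loss of accuracy, and further interaction cannot lower it. The exact worst-case price of approximate agreement is also found. For every other $p$-th power error, $1\le p<\infty$, the price is unbounded. If the distortion may grow by a factor $1+\epsilon$, it is $\Theta((\log\frac1\epsilon)^{1/s})$ with a fixed number $s$ of additional exchanges, and $2\log_2\log_2\frac1\epsilon+O(1)$ with unlimited interaction.

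## I. Introduction

Terminals that act jointly on a computed value may need their estimates to coincide as well as to be accurate. Steinberg [1] introduced this requirement into source coding with side information as the *common reconstruction constraint*. Lapidoth, Malär and Wigger [2] relaxed it to the *constrained reconstruction constraint*, which tolerates some disagreement. Rezagah and Erkip [3] added both constraints to the interactive function computation problem of Ma and Ishwar [4], and Adikari and Draper [5] studied common reconstruction of a binary sum.

These papers consider the rate-distortion region of a given source. We ask instead how far the reconstruction constraints can move that region, in the spirit of Zamir's bound on the Wyner–Ziv rate loss [6]. We call the largest possible increase in sum rate the *price of agreement*. Throughout, the terminals want the same real function at the same distortion level.

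The closest result we know is due to Davies et al. [7], who determine up to constant factors the communication needed for several machines to output a common estimate of the mean of their inputs. Like them, we use lattice quantization for squared error. Our contribution there is the exact price, with a converse valid for any number of rounds. Aaronson [8] studies a different kind of agreement, in which posterior expectations must become close and no distortion target is imposed.

We then show that squared error is exceptional. For all other powers $p\ge1$, the terminals can be forced to discover the scale of their disagreement. The price is then unbounded, and each additional exchange lowers its order of growth.

Several tools are borrowed. The Gaussian converse uses an auxiliary observation that makes the sources conditionally independent, as in [9], [10], and averages over a family of such observations using the I-MMSE identity [11]. The bounds for $p\ne2$ adapt prefix hashing (see [12]) and round elimination [13], [14] to information cost.

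## II. System Model

Terminals $\mathbb T_A$ and $\mathbb T_B$ observe $X^n$ and $Y^n$, where $(X_i,Y_i)$ are i.i.d. on standard Borel spaces. Both want $Z_i=f(X_i,Y_i)\in\mathbb R$. We fix $1\le p<\infty$ and assume $E|Z|^p<\infty$. Logarithms are base 2. For random $n$-vectors, write
$$\|V\|_p^p=\tfrac1n\textstyle\sum_iE|V_i|^p,\qquad \langle V,V'\rangle=\tfrac1n\sum_iE[V_iV_i'].$$

An *exchange* is a pair of simultaneous messages, each a function of its sender's source and of all earlier messages. Messages may be empty, so sequential communication is included. A code has $t\ge0$ exchanges, transcript $M$, and total rates $R_A,R_B$ out of the two terminals.

As in [3], $\mathbb T_A$ computes $\hat Z_A,\hat W_A\in\mathbb R^n$ from $(X^n,M)$, and $\mathbb T_B$ computes $\hat Z_B,\hat W_B$ from $(Y^n,M)$. The possible requirements are
$$\|Z-\hat Z_A\|_p^p\le D,\qquad \|Z-\hat Z_B\|_p^p\le D,\tag{1}$$
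$$\|\hat Z_A-\hat W_B\|_p^p\le \Delta,\qquad \|\hat Z_B-\hat W_A\|_p^p\le \Delta,\tag{2}$$
$$\Pr(\hat Z_A\ne\hat W_B)\to0,\qquad \Pr(\hat Z_B\ne\hat W_A)\to0.\tag{3}$$
Achievability allows $n\to\infty$ and an arbitrarily small excess in rates and distortions. The least achievable sum rate $R_A+R_B$ is denoted by

- $R^{(t)}(D)$ under (1) alone;
- $R^{(t)}(D,\Delta)$ under (1) and (2);
- $R^{(t)}_{CR}(D)$ under (1) and (3).

Clipping all outputs to $[-L,L]$ preserves (2) and (3), and increases the norms in (1) by at most $\|(|Z|-L)_+\|_p$. Hence outputs may be taken bounded, and $R^{(t)}(D,0)\le R^{(t)}_{CR}(D)$.

The *price of agreement* with $s$ additional exchanges and slack $\epsilon\ge0$ is
$$\Pi_s(\epsilon)=\sup\Big[R_{CR}^{(t+s)}\big((1+\epsilon)D\big)-R^{(t)}(D)\Big].$$
The supremum is over all sources, functions, $D>0$ and $t\ge0$ with $R^{(t)}(D)<\infty$. For $\Pi_\infty$, the first term is replaced by its infimum over $s$.

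*Remark 1:* The function and the distortion level must be shared for the question to be of interest. Take independent standard Gaussian sources and $p=2$. If each terminal wants its own source, no communication is needed, whereas common reconstruction costs $\log(1/D)$ for $D<1$. Similarly, the cost is unbounded if both want $X$ but $\mathbb T_B$ tolerates distortion 1.

## III. Main Results

For $0\le r\le\log3$, put $\gamma=2^{-r}$ and
$$\theta(r)=(1+\gamma)\Big(\sqrt{\gamma(1+\gamma)}+\gamma-1\Big)^2.\tag{4}$$
This function decreases strictly from $\theta(0)=4$ to $\theta(\log3)=0$.

**Theorem 1.** *Let $p=2$ and $0\le r\le\log 3$. For every source and function, every $D>0$ and every $t\ge0$,*
$$R^{(t+1)}\big(D,\theta(r)D\big)\le R^{(t)}(D)+r,\tag{5}$$
$$R_{CR}^{(t+1)}(D)\le R^{(t)}(D)+\log3.\tag{6}$$
*Neither additive term can be replaced by a smaller constant, even if the left sides may use any number of exchanges. In particular, $\Pi_s(0)=\log3$ for $1\le s\le\infty$.*

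*Proof:* The inequalities are proved in Appendix I, and their sharpness in Section IV. ∎

**Theorem 2.** *Let $1\le p<\infty$ with $p\ne2$, and fix an integer $s\ge1$. As $\epsilon\to0$,*
$$\Pi_s(\epsilon)=\Theta\Big(\big(\log\tfrac1\epsilon\big)^{1/s}\Big),\qquad \Pi_\infty(\epsilon)=2\log\log\tfrac1\epsilon+O(1).$$
*The implied constants depend only on $p$ and, in the first formula, on $s$.*

*Proof:* See Appendix II. ∎

*Remark 2:* Under squared error, averaging two estimates gains a quarter of their mean squared difference. This gain pays for quantizing every sample at one common resolution. For other powers, the sensitivity of the loss varies from sample to sample, so the resolution must vary too. Interaction is used to find it.

*Remark 3:* Theorem 2 is a worst-case statement. The source in its converse depends on $\epsilon$.

**Corollary 1.** *For $1\le p<\infty$ and $1\le s\le\infty$, the price $\Pi_s(0)$ is finite if and only if $p=2$.*

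*Proof:* Combine the two theorems with $\Pi_s(0)\ge\Pi_\infty(\epsilon)$. ∎

## IV. Gaussian Sources

In this section we show that highly correlated Gaussian sources are asymptotically the worst case in Theorem 1. Let $p=2$ and $0\le\rho<1$. Let $(X,Y)$ be centered Gaussian with inverse covariance $\left(\begin{smallmatrix}1&-\rho\\-\rho&1\end{smallmatrix}\right)$, and let $Z=X+Y$. Since $\operatorname{Var}(Z|X)=\operatorname{Var}(Z|Y)=1$, we have $R^{(0)}(1)=0$.

**Theorem 3.** *For this source, suppose that sum rate $R$ is achievable under (1) and (2) with some number of exchanges. Then for every real $q$,*
$$1+q\le\sqrt{D\big(2^R(1+q^2)-2\rho q\big)}+\sqrt{2^R\Delta}.\tag{7}$$

*Proof:* By continuity it suffices to consider one code meeting the constraints. Concatenating it with its mirror image, we may assume $R_A=R_B=R/2$. Put $\beta=2^R$.

Let $\tilde X_\tau$ be $\sqrt\tau X^n$ plus independent standard Gaussian noise. Let $\Gamma_X(\tau)$ be the per-letter minimum mean squared error (MMSE) of $X^n$ given $(Y^n,M,\tilde X_\tau)$, and define $\Gamma_Y$ symmetrically. The I-MMSE identity [11] states that the derivative in $\tau$ of $I(X^n;\tilde X_\tau)$, in nats, is half the total MMSE. Apply it conditionally on $Y^n$ and on $(Y^n,M)$, and subtract. In nats,
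$$\int_0^T\Big(\frac1{1+\tau}-\Gamma_X(\tau)\Big)d\tau=\frac2nI(M;\tilde X_T|Y^n)\le\frac2nH(M|Y^n)\le\ln\beta .$$
The integrand is nonnegative. Therefore
$$\int_0^\infty\Big(\Gamma_X(\tau)-\frac1{\beta+\tau}\Big)d\tau\ge0,\tag{8}$$
with absolute convergence. The same holds for $\Gamma_Y$.

For $u>0$, define the positive definite matrices
$$J=\begin{pmatrix}\beta&-\rho\\-\rho&\beta\end{pmatrix},\qquad C=\begin{pmatrix}\beta u&\rho\\\rho&\beta/u\end{pmatrix},\qquad P=J+C.$$
Note that $P$ is diagonal. Let $O_i=C(X_i,Y_i)^{\mathsf T}+N_i$, where the $N_i\sim\mathcal N(0,C)$ are i.i.d. and independent of the sources.

The cross term $e^{-\rho x_iy_i}$ in the likelihood of $O_i$ cancels the cross term of the source density. Moreover, each event $\{M=m\}$ is a product set. Hence $X^n$ and $Y^n$ are independent given $(M,O^n)$.

Let $e=(e_X,e_Y)$ be the errors of the conditional means of $X^n,Y^n$ given $(M,O^n)$. By conditional independence, $e_X$ is orthogonal to all square-integrable functions of $(Y^n,M,O^n)$, and symmetrically for $e_Y$. Given $Y^n$, the observation $O^n$ is equivalent to $\tilde X_{\beta u}$. Thus the $2\times2$ matrices of inner products satisfy
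$$\langle e,e\rangle=\langle e,(X,Y)\rangle=\Gamma:=\operatorname{diag}\big(\Gamma_X(\beta u),\Gamma_Y(\beta/u)\big).$$
Since $e$ is orthogonal to $O$, we also have $\langle e,N\rangle=-\Gamma C$. With $\Lambda=P\Gamma$, the Gram matrix of $Pe+N$ is therefore
$$\Lambda P-\Lambda C-C\Lambda+C=\Lambda J+J\Lambda-J-(P\Gamma P-P).\tag{9}$$

Now draw $u$ independently of the sources, with density $(1+u)^{-2}$. The first diagonal entry of $E[P\Gamma P-P]$ is $\beta$ times the integral in (8). Since $1/u$ has the same law as $u$, the second entry is nonnegative too.

The diagonal entries of $\Lambda$ lie in $[0,\beta]$, and by (8) neither vanishes almost surely. So $\bar\Lambda=E\Lambda$ is invertible. The average of (9) is at most
$$\bar\Lambda J+J\bar\Lambda-J\preceq\bar\Lambda J\bar\Lambda,$$
because $(\bar\Lambda-I)J(\bar\Lambda-I)\succeq0$. Consequently, $(S_X,S_Y)=\bar\Lambda^{-1}(Pe+N)$ has three properties:

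- its Gram matrix is at most $J$;
- $\langle S_X,X\rangle=\langle S_Y,Y\rangle=1$;
- $S_X$ is orthogonal to functions of $(Y^n,M)$, and $S_Y$ to functions of $(X^n,M)$.

It follows that
$$\begin{aligned}1+q&=\langle S_Y,Z-\hat W_A\rangle+q\langle S_X,Z-\hat Z_B\rangle\\&=\langle S_Y+qS_X,Z-\hat Z_B\rangle+\langle S_Y,\hat Z_B-\hat W_A\rangle.\end{aligned}$$
The Cauchy–Schwarz inequality gives (7). ∎

*Proof of sharpness in Theorem 1:* The case $r=0$ is immediate, so let $0\le r'<r$. Suppose that $\inf_sR^{(s)}(1,\theta(r))\le r'$ for every $\rho<1$. Let $\rho\to1$ in (7), and write $\gamma=2^{-r'}$ and $x=q-\gamma$. Then
$$\begin{aligned}\sqrt{\theta(r)/\gamma}&\ge\sup_x\Big[1+\gamma+x-\sqrt{(x^2+1-\gamma^2)/\gamma}\Big]\\&=1+\gamma-(1-\gamma)\sqrt{(1+\gamma)/\gamma}=\sqrt{\theta(r')/\gamma}.\end{aligned}$$
This contradicts the strict monotonicity of $\theta$, so (5) is sharp. Taking $r=\log3$ and using $R^{(s)}(1,0)\le R_{CR}^{(s)}(1)$ shows that (6) is sharp. ∎

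*Remark 4:* With $q=1$, Theorem 3 gives $R^{(t)}_{CR}(1)\ge\log(2+\rho)$. For $0<\rho<1$, the expressions in [3, Theorem 2] with $\kappa_{x,k}=\kappa_{y,k}=0$ sum to $\log(2-\rho^2)$, which is smaller. Thus not every parameter choice permitted in that statement is achievable. We do not use that result.

## V. Conclusion

When two terminals compute one real function to a common distortion, the worst-case cost of agreement depends sharply on the loss. Under squared error it is $\log3$ bits, and one exchange is enough. Under every other power $p\ge1$ it diverges as the slack vanishes, and unlimited interaction is exponentially cheaper than one exchange. The corresponding questions for three or more terminals remain open.

## Appendix I: Achievability in Theorem 1

The following lemma serves both achievability proofs.

**Lemma 1.** *Let a code with $t$ exchanges, blocklength $n$ and sum rate $R$ have bounded estimates $a=\hat Z_A$ and $b=\hat Z_B$. Consider an $s$-exchange protocol on the inputs $a,b$ that is deterministic given independent shared randomness $\Omega$. Suppose its transcript $T$ lies in a finite set and its outputs are bounded. Then the distortions of these outputs are achievable with $t+s$ exchanges at sum rate*
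$$R+\tfrac1n\big[H(T|b,\Omega)+H(T|a,\Omega)\big].$$
*If all four outputs are the same function of $(T,\Omega)$, then (3) holds as well.*

*Proof:* Run the code and the protocol on many independent blocks. By the Slepian–Wolf theorem [15], each message can be delivered with vanishing block error probability at any rate above its entropy conditional on the receiver's input, $\Omega$, and the earlier messages. These entropies add up as stated, by the chain rule.

Decoding errors have a vanishing effect on the distortions, since the outputs are bounded and $E|Z|^p<\infty$. By the law of large numbers and Markov's inequality, the shared randomness can then be fixed. ∎

We now prove (5) and (6). Start from a code satisfying (1), with $n$ large, and let $\delta=\|a-b\|_2^2\le4D$. If $\delta=0$ or $r=0$, take $\hat W_A=a$ and $\hat W_B=b$. Otherwise put $\sigma^2=\delta\gamma/(1-\gamma)$.

There are lattices in $\mathbb R^n$ whose normalized second moments $G_n$ tend to $1/(2\pi e)$ [16]. Scale one to have second moment $\sigma^2$ per dimension. The terminals quantize $a$ and $b$ with independent subtractive dithers and exchange the lattice points. Both obtain
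$$\tilde a=a+N_A,\qquad\tilde b=b+N_B,$$
where $N_A,N_B$ are uniform on the Voronoi cell and independent of each other and of the sources [16].

Since $\tilde a$ determines both the lattice point and its dither,
$$H(T|b,\Omega)=I(a;\tilde a|b)\le h(a-b+N_A)-h(N_A)\le\tfrac n2\big(r+\log(2\pi eG_n)\big).$$
The other direction is symmetric, so the added sum rate is at most $r+o(1)$.

Set
$$\lambda=\frac{1-\gamma}2\Big(1+\sqrt{\frac\gamma{1+\gamma}}\Big),\qquad\mu=\frac{1-\gamma}{2\sqrt{\gamma(1+\gamma)}},\qquad\nu=1-\lambda-\mu.$$
Then $0\le\lambda\le1$, $\;(\lambda^2+\mu^2)\sigma^2=\lambda(1-\lambda)\delta$, and $4\gamma\nu^2=\theta(r)$. Use the new outputs
$$\hat Z_B=\lambda\tilde a+\mu\tilde b+\nu b,\qquad\hat W_A=\lambda\tilde a+\mu\tilde b+\nu\big(\gamma a+(1-\gamma)\tilde b\big),$$
and their mirror images for $\hat Z_A,\hat W_B$. We get
$$\|Z-\hat Z_B\|_2^2=\lambda\|Z-a\|_2^2+(1-\lambda)\|Z-b\|_2^2-\lambda(1-\lambda)\delta+(\lambda^2+\mu^2)\sigma^2\le D,$$
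$$\|\hat Z_B-\hat W_A\|_2^2=\nu^2\big(\gamma^2\delta+(1-\gamma)^2\sigma^2\big)=\gamma\nu^2\delta\le\theta(r)D.$$
Lemma 1 gives (5). At $r=\log3$, all four outputs equal $(\tilde a+\tilde b)/2$, which gives (6). ∎

## Appendix II: Proof of Theorem 2

Since $\sum_{g\in\mathbb Z}2^{-|g|/2}<8$, every integer random variable $G$ satisfies
$$H(G)\le\tfrac12E|G|+3.\tag{10}$$

### A. Achievability

Scale so that $D=1$. Choose an integer $m=\log(1/\epsilon)+O(1)$ with $(1+2^{1-m})^p\le1+\epsilon$. Start from a code whose estimates $a,b$ are within $1+2^{-m}$ of $Z$ in $\|\cdot\|_p$. Each coordinate is treated separately, and we drop its index.

Let $\omega$ be shared and uniform on $[0,1)$. The *level-$l$ cells* are the intervals of the grid $\omega+2^{-l}\mathbb Z$. Let $K\in\{0,\dots,m\}$ be the first level at which $a$ and $b$ lie in different cells, with $K=m$ if there is none. The common output $c$ is the average of the centers of their level-$K$ cells.

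Let $\bar c$ be the projection of $c$ onto the segment joining $a$ and $b$. If the two cells differ then $c=\bar c$, and in any case $|c-\bar c|\le2^{-m}$. Reflection about $(a+b)/2$ preserves the law of the grids, so $E[\bar c\,|\,a,b,Z]=(a+b)/2$. By convexity,
$$E|Z-\bar c|^p\le\tfrac12E|Z-a|^p+\tfrac12E|Z-b|^p.$$
Hence $\|Z-c\|_p^p\le1+\epsilon$.

Let $G$ be the difference of the level-0 cell indices. Since $E|G|=E|a-b|$, (10) gives $H(G)=O(1)$ on average over the coordinates.

*Unlimited interaction.* The terminals exchange their cells level by level, stopping at level $K$. Given either input and $\omega$, the transcript is determined by $K$, $G$ and one more bit. Lemma 1 gives $\Pi_\infty(\epsilon)\le2\log m+O(1)$.

*With $s$ exchanges.* Increase $m$ to $\kappa^s$, where $\kappa=\lceil m^{1/s}\rceil$. Put $d_j=\kappa^{s-j}$ and $L_0=m$.

In exchange $j<s$, each terminal sends a one-bit hash of its level-$l$ cell for every multiple $l$ of $d_j$ in $[0,L_{j-1}]$. The hashes are shared uniformly random functions, independent across $j$ and $l$. Let $L_j$ be the first level at which the hashes differ, or $L_{j-1}$ if there is none.

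Distinct cells collide with probability $1/2$. Thus $L_j\ge K$ and $E[L_j-K]\le2d_j$ for $0\le j<s$. In exchange $s$, the terminals send their level-$L_{s-1}$ cells, which determine $c$.

Given $(b,\Omega,K,G)$ and the earlier messages, only the bits at levels $\ge K$ in the $j$th message of $\mathbb T_A$ are unknown. There are at most $(L_{j-1}-K)/d_j+1$ of them. Hence, per coordinate,
$$H(T|b,\Omega)\le\log(m+1)+H(G)+s(2\kappa+1).$$
The other direction is symmetric, so Lemma 1 gives $\Pi_s(\epsilon)=O(m^{1/s})$.

### B. A source that forces agreement on a prefix

Let $K$ now be uniform on $\{1,\dots,m\}$. Let $\xi,\eta\in\{0,1\}^m$ share their first $K$ bits, with all bits otherwise independent and uniform. Let $K^*>K$ be their first differing position, or $m+1$ if they are equal. Put
$$v(\xi)=\sum_i\xi_i3^{-i},\qquad a=v(\xi),\qquad b=v(\eta),\qquad z_0=\frac{a+b}2.$$
If two strings first differ at position $j$, the distance between their values lies in $[\frac123^{-j},\frac323^{-j}]$.

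Let $X',Y'$ be uniform on $[0,1]$, independent of each other and of everything above. Let $\chi$ be a continuous triangle wave with period 1 and range $[-1,1]$. For a large integer $N$, define
$$X=(\xi,X'),\qquad Y=(\eta,Y'),\qquad Z=z_0+h\,\chi(NX'Y').$$
The amplitude $h$ is given by $h^{p-2}=w\,9^{K^*}$, where $w=1$ if $p>2$ and $w=9^{-m-1}$ if $p<2$. This is where $p\ne2$ is used. We have $1\le h\le2^{O(m)}$.

Let $D=\max\{E|Z-a|^p,E|Z-b|^p\}$, so that $R^{(0)}(D)=0$. Since $D/w\le2^{O(m)}$ uniformly in $N$, we can take $m=\Theta(\log\frac1\epsilon)$ with $\epsilon D\le w$.

Fix any $R>\Pi_s(\epsilon)$, where $s=\infty$ is allowed. For every $N$, common reconstruction at distortion $D+w$ is then achievable at a sum rate below $R$.

*Reduction to one letter.* We use the standard embedding of [4], [17]. In a long code, clip $\hat Z_A$ and $\hat W_B$ to a fixed interval containing the range of $Z$, and round them to a fine finite grid.

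The terminals place their input pair at a uniform coordinate $Q$. They sample $(Q,X^{Q-1},Y_{Q+1}^n)$ publicly, complete their blocks privately, and run the code. Let $U$ consist of the public randomness and the messages. Let $c,c'$ be the $Q$th coordinates of $\hat Z_A,\hat W_B$, and put $U^+=(U,c)$.

By the chain rule and Fano's inequality,
$$\begin{aligned}I(X;U^+|Y)&\le\frac1n\sum_iI(X_i;M,\hat Z_A|X^{i-1},Y_i^n)\\&\le\frac1nI(X^n;M,\hat Z_A|Y^n)\le R_A+o(1).\end{aligned}$$
The other direction is similar. We obtain a protocol, with the same number of exchanges, such that
$$I(X;U^+|Y)+I(Y;U^+|X)\le R,\quad E|Z-c|^p\le D+2w,\quad\Pr(c\ne c')\le\frac1{8m}.\tag{11}$$
It has the *rectangle property*: given the public randomness, the probability of any sequence of messages and outputs is a function of $X$ times a function of $Y$.

*The oscillating term acts as noise.* Given $(\xi,\eta,U^+)$, the variables $X',Y'$ are independent. By (11), their conditional densities $g_X,g_Y$ each satisfy $E\int g\log g\le R$.

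Set each density to zero where it exceeds $N^{1/4}$. This removes expected mass at most $4(R+1)/\log N$ from each, and leaves squared $L^2$ norms at most $N^{1/4}$. For the truncated densities and any integer $j\ne0$, Plancherel's theorem gives
$$\Big|\iint g_X(x)g_Y(y)e^{2\pi\mathrm ijNxy}\,dx\,dy\Big|\le\frac{\|g_X\|_{L^2}\|g_Y\|_{L^2}}{\sqrt{|j|N}}\le N^{-1/4}.$$
So every nonconstant conditional Fourier coefficient of $NX'Y'\bmod1$ tends to zero in mean, uniformly over the protocols in (11).

Define
$$\psi_h(u)=\frac1{2h}\int_{-h}^h|x-u|^p\,dx.$$
For fixed $m$, the periodic functions $x\mapsto|z_0+h\chi(x)-c|^p$ are uniformly bounded and uniformly Lipschitz. Their Fejér means therefore approximate them uniformly, and
$$E|Z-c|^p-E\psi_h(c-z_0)\to0\qquad(N\to\infty).$$
The same argument without communication shows that $D\to E\psi_h((a-b)/2)$. Fix $N$ so large that
$$E\psi_h(c-z_0)\le E\psi_h\big((a-b)/2\big)+3w.\tag{12}$$

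The function $\psi_h$ is even and convex, so clipping $c,c'$ to $[0,1/2]$ preserves (12). For $|u|\le1/2$,
$$\psi_h''(u)=\frac p{2h}\big[(h+u)^{p-1}+(h-u)^{p-1}\big]=\Theta(w\,9^{K^*}).$$
Subtract $E\psi_h(0)$ from both sides of (12) and use $|a-b|\le\frac323^{-K^*}$. This gives $E[9^{K^*}(c-z_0)^2]=O(1)$. Consequently $E[3^K|c-a|]$ and $E[3^K|c-b|]$ are $O(1)$.

*Reduction to strings.* Let $\zeta,\zeta'$ be the strings whose values are nearest to $c,c'$. Let $L_A,L_B$ be the lengths of the common prefixes of $\zeta$ with $\xi$ and with $\eta$. If $L_A<K$, then
$$\tfrac123^{-L_A-1}\le|v(\zeta)-a|\le2|c-a|,$$
and similarly for $L_B$. Thus, for a constant $C_p$ depending only on $p$,
$$E(K-L_A)_++E(K-L_B)_+\le C_p.\tag{13}$$
From now on, regard $X',Y'$ as private randomness. They are independent of the strings, so (11) implies
$$I(\xi;U^+|\eta)+I(\eta;U^+|\xi)\le R.\tag{14}$$

### C. Converse for unlimited interaction

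The variable $K$ is independent of $\eta$, and $K-(\xi,\eta)-U^+$ is a Markov chain. Hence
$$\begin{aligned}I(\xi;U^+|\eta)&=I(K;U^+|\eta)+I(\xi;U^+|\eta,K)\\&\ge\big[\log m-H(L_B-K)\big]+\big[E(L_A-K)_+-H(L_A-K)\big].\end{aligned}\tag{15}$$
The first bracket uses that $(\eta,U^+)$ determines $L_B$. The second uses that $(\eta,K,U^+,L_A)$ determines the first $\max(K,L_A)$ bits of $\xi$.

Add the symmetric inequality and apply (10), (13) and (14). We obtain
$$R\ge2\log m-C_p-12=2\log\log\tfrac1\epsilon-O(1).$$

### D. Converse for $s$ exchanges

Let $\delta=6^{-s}/10$. Choose a multiple $\ell$ of 4, depending only on $p$ and $s$, with
$$\frac{4C_p}{\delta\ell}+2^{1-\ell/2}\le\frac14.\tag{16}$$
In part B we may take $m=\ell(2\kappa)^s$ for an integer $\kappa=\Theta((\log\frac1\epsilon)^{1/s})$.

Write $P_k,E_k,I_k$ for conditioning on $K=k$. By (11), $P_k(\zeta\ne\zeta')\le1/8$ for every $k$. Call $k$ *good* if
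$$I_k(\xi;U|\eta)+I_k(\eta;U|\xi)\le\frac R\delta\quad\text{and}\quad E_k\big[(k-L_A)_++(k-L_B)_+\big]\le\frac{C_p}\delta.$$
By (13), (14) and the equality in (15), at most a fraction $2\delta$ of the values $k$ are bad.

Let $U^j$ consist of the public randomness and the first $j$ exchanges. The *views* of the terminals at that stage are $(\xi,U^j)$ and $(\eta,U^j)$. By the rectangle property, the next two messages are independent given $(\xi,\eta,U^j)$, and the law of each depends only on its sender's view. The same holds for the final outputs.

We construct nested intervals $\mathcal I_j$ of length $\ell(2\kappa)^{s-j}$, each with bad fraction at most $2\delta6^j\le1/5$. Let $\tau_j$ be the largest total variation distance between the laws of one terminal's stage-$j$ view under $P_k$ and $P_{k'}$, over both terminals and all $k,k'\in\mathcal I_j$. The construction will give
$$\tau_j\le3\tau_{j-1}+2\phi,\qquad\phi=\sqrt{3R/(\delta\kappa)}.\tag{17}$$
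Start with $\mathcal I_0=\{1,\dots,m\}$, for which $\tau_0=0$.

Given $\mathcal I_{j-1}$, choose a good $k$ in its lower half, and divide its upper half into $\kappa$ equal blocks. Let $F$ be the $j$th message of $\mathbb T_A$. For $i\ge k$, let $q_i$ be the conditional law of $F$ given $(\xi^i,\eta,U^{j-1})$ under $P_k$.

Given $(\xi^i,\eta)$, the remaining bits of $\xi$ are uniform. The rectangle property then shows that $q_i$ depends only on $(\xi^i,U^{j-1})$, and that it is the same under every $P_{k'}$ with $k'\le i$.

Assign to a block $(i,i']$ the cost
$$E_kD_{\rm KL}(q_{i'}\|q_i)=I_k(\xi_{i+1}^{i'};F|\xi^i,\eta,U^{j-1})$$
plus the corresponding quantity for $\mathbb T_B$. By the chain rule, the costs sum to at most $R/\delta$. By Markov's inequality, some block has cost at most $\phi^2$ and bad fraction at most six times that of $\mathcal I_{j-1}$. Take this block $(i,i']$ as $\mathcal I_j$.

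For $l\in\mathcal I_j$, the chain rule and Pinsker's inequality give $E_k\|q_l-q_i\|_{\rm TV}\le\phi$. This distance is a $[0,1]$-valued function of the previous view of $\mathbb T_A$. Hence
$$E_l\|q_l-q_i\|_{\rm TV}\le\phi+\tau_{j-1}.$$

Under $P_l$ we have $\xi^l=\eta^l$. So the new view of $\mathbb T_B$ is generated from its previous view by drawing its own message and, independently, $F\sim q_l$. Replacing $q_l$ by $q_i$ changes the resulting law by at most $\phi+\tau_{j-1}$.

After this replacement the update no longer depends on $l$, so the laws for different $l$ are within $\tau_{j-1}$ of one another. The triangle inequality, and the symmetric argument for $\mathbb T_A$, prove (17). In particular, $\tau_s\le3^s\phi$.

Finally, write $\mathcal I_s=(i,i+\ell]$. Let $\mathcal E_A$ be the event that $\zeta$ matches $\xi$ in the first $i+\ell/2$ positions. Let $\mathcal E_B$ be the same event for $\zeta'$ and $\eta$. The last quarter of $\mathcal I_s$ contains a good $k$, and for it Markov's inequality gives
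$$P_k(\mathcal E_A^c)+P_k(\mathcal E_B^c)\le\frac{4C_p}{\delta\ell}+\frac18.$$
Each event is generated from one terminal's view, so passing to $P_{i+1}$ increases this sum by at most $2\tau_s$.

If both events occur and $\zeta=\zeta'$, then $\xi$ and $\eta$ share their first $i+\ell/2$ bits. Under $P_{i+1}$ this has probability $2^{1-\ell/2}$. Therefore
$$1\le\frac{4C_p}{\delta\ell}+\frac14+2\tau_s+2^{1-\ell/2}.$$
By (16), $\tau_s\ge1/4$, and so
$$R\ge\frac{\delta\kappa}{48\cdot9^s}=\Omega\Big(\big(\log\tfrac1\epsilon\big)^{1/s}\Big).$$
Since $R>\Pi_s(\epsilon)$ was arbitrary, the proof is complete. ∎
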